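# The complexity of stationary points in green communications: a classification by antennas

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods for energy minimization in interference networks with rate constraints usually aim only at a stationary point. We determine the worst-case complexity of this task for every set of admissible antenna configurations. A feasible starting point is given, the number of users is arbitrary, and the data and the tolerance are written in binary. The problem is (i) solvable in polynomial time if all terminals have one antenna, (ii) CLS-complete if multiple antennas are allowed only at the transmitters or only at the receivers, and (iii) PLS-complete in every other case. In case (iii) there are networks in which all stationary points are nearly optimal and save almost all of the initial energy, and yet saving half of it is PLS-hard. On some of these networks, every inner convex approximation method needs exponentially many iterations to do so. We also give the corresponding classification for the weighted sum rate.

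**Keywords** Feasible method · Stationary point · Interference network · PLS · CLS

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17 · 90C90

## 1 Introduction

Our subject is the sum-energy problem for a wireless network of $I$ interfering links,

$$
\begin{array}{ll}
\underset{\mathbf Q\in\mathcal K}{\text{minimize}} & E(\mathbf Q)\triangleq\displaystyle\sum_{i=1}^I\frac{\mu_i\operatorname{tr}\mathbf Q_i+P_{c,i}}{W_i\,r_i(\mathbf Q)}\\[2mm]
\text{s.t.} & g_i(\mathbf Q)\triangleq\bar r_i-r_i(\mathbf Q)\le 0,\quad i=1,\dots,I.
\end{array}\tag{P}
$$

Here $\mathbf Q_i$ is the transmit covariance of user $i$, $r_i$ is its rate, and $\mathcal K\triangleq\{\mathbf Q:\mathbf Q_i\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q_i\le P_i\ \forall i\}$. Facchinei, Lampariello and Scutari [3] present the efficient solution of (P) as an open problem; see also [22]. They propose a feasible method based on inner convex approximations, study its convergence to stationary points, and report fast convergence on random $2\times2$ links. Two questions remain. Can a stationary point be computed efficiently from a feasible start, by any method? And how does the answer depend on the antennas?

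The complexity theory of interference networks has concentrated on feasibility and global optimality. Luo and Zhang [15] classified the main single-antenna problems. Multi-antenna problems were classified in [12–14, 18]; see the survey [8]. Most of them are NP-hard, which is the usual reason for settling for stationary points, as in [3, 20, 21]. These results do not say whether the weaker goal is tractable.

Stationary points always exist, so their complexity is described by classes of total search problems: PLS for local search [9], PPAD for fixed points [16], and CLS for continuous local search [1]. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ and that stationarity over a box is CLS-complete [4], even for quadratic objectives [5]. PLS-completeness is known for general smooth functions on unbounded domains [7] and for second-order stationarity [10]. None of these results applies directly to (P), whose functions have a rigid form.

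Our contributions are: (a) a complete classification of (P), together with results for two other standard objectives, summarized in the table below; (b) a hardness result for (P) that involves no stationarity tolerance; and (c) an unconditional exponential lower bound for the framework of [3], for every choice of approximations and step-sizes.

| Multiple antennas allowed | Sum energy | Weighted sum rate | Weighted sum power |
|---|---|---|---|
| Nowhere | polynomial | CLS-complete | not treated here |
| At transmitters only, or receivers only | CLS-complete | CLS-complete | not treated here |
| At transmitters and at receivers | PLS-complete | PLS-complete | PLS-complete |

All entries refer to problems with rate constraints, a given feasible point, and data and tolerance written in binary.

Three ideas are borrowed. The polynomial case uses the logarithmic change of variables known from [15]. Our PLS construction relaxes complementarity conditions in the manner of Scholtes [19]. Our CLS constructions simulate the quadratic programs of [5] by Taylor expansion, as was done for markets in [11].

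Section 2 fixes the model and recalls the results that we use. Section 3 states the theorems. Section 4 proves the upper bounds, while Sects. 5 and 6 construct the hard networks.

## 2 Background material

### 2.1 Networks

User $i$ has $T_i$ transmit and $R_i$ receive antennas, and $(T_i,R_i)$ is its *type*. With $\mathbf H_{ij}\in\mathbb C^{R_i\times T_j}$ the channel from transmitter $j$ to receiver $i$,

$$
r_i(\mathbf Q)=\log_2\det\big(\mathbf I+\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H\mathbf N_i^{-1}\big),\qquad \mathbf N_i=\sigma_i^2\mathbf I+\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H .
$$

We put $\mathrm{sinr}_i\triangleq2^{r_i}-1$ and call $\gamma_i\triangleq 2^{\bar r_i}-1$ the *target* of user $i$. If $T_i=1$, we write $p_i$ for $\mathbf Q_i$. The numbers $\sigma_i^2,P_i,P_{c,i},\mu_i,W_i,\gamma_i$ are positive rationals, and the channels have rational real and imaginary parts. Feasibility of a rational point can thus be checked exactly.

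The objective $U$ is one of $E$, $U_{\rm rate}\triangleq-\sum_iW_ir_i$ and $U_{\rm pow}\triangleq\sum_iW_i\operatorname{tr}\mathbf Q_i$. Where $r_i<\bar r_i$, we replace $1/r_i$ in $E$ by its tangent at $\bar r_i$. This changes neither $E$ nor $\nabla E$ on the feasible set, and makes $\nabla E$ Lipschitz on $\mathcal K$.

A nonempty set $\mathcal A$ of types is *one-sided* if all its types have $T=1$ or all have $R=1$. Otherwise it is *two-sided*. For example, $\{(2,2)\}$ and $\{(2,1),(1,2)\}$ are two-sided.

The letter $B$ denotes a number $2^{\pi(L)}$, where $L$ is the bit length of the network and $\pi$ is a fixed polynomial that may change from line to line. The diameter of $\mathcal K$, the functions $U$ and $g_i$, their gradients and the Lipschitz constants of these gradients are all bounded by such a number.

### 2.2 Optimality conditions

Gradients refer to the inner product $\operatorname{Re}\operatorname{tr}(\mathbf X^H\mathbf Y)$. Write $h^{\rm lin}(\mathbf Q';\mathbf Q)\triangleq h(\mathbf Q)+\langle\nabla h(\mathbf Q),\mathbf Q'-\mathbf Q\rangle$. At a feasible point we use an optimality function of the kind customary for feasible direction methods [17]:

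$$
\chi(\mathbf Q)\triangleq\max_{\mathbf Q'\in\mathcal K}\min\big\{\langle\nabla U(\mathbf Q),\mathbf Q-\mathbf Q'\rangle,\ -g_1^{\rm lin}(\mathbf Q';\mathbf Q),\dots,-g_I^{\rm lin}(\mathbf Q';\mathbf Q)\big\}\ge0 .
$$

By the minimax theorem, $\chi(\mathbf Q)\le\varepsilon$ if and only if there are $\lambda_0,\dots,\lambda_I\ge0$ with sum one such that

$$
\lambda_0\langle\nabla U(\mathbf Q),\mathbf Q'-\mathbf Q\rangle+\sum_{i=1}^I\lambda_i\,g_i^{\rm lin}(\mathbf Q';\mathbf Q)\ge-\varepsilon\qquad\forall\,\mathbf Q'\in\mathcal K.\tag{1}
$$

We call $\mathbf Q$ *stationary* if $\chi(\mathbf Q)=0$; this is the Fritz John condition. The Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at $\mathbf Q$ if some $\mathbf Q'\in\mathcal K$ makes all $g_i^{\rm lin}(\mathbf Q';\mathbf Q)$ negative. In that case stationarity is the KKT condition used in [3].

**Definition 1** An instance of $\mathrm{Stat}(U,\mathcal A)$ consists of a network with types in $\mathcal A$, a rational feasible point $\mathbf Q^0$ and a rational $\varepsilon\in(0,1]$, all written in binary. A solution is a rational feasible $\mathbf Q$ with $\chi(\mathbf Q)\le\varepsilon$.

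### 2.3 Search problems

Membership in a class means polynomial-time reducibility to a problem of that class. The defining problem of PLS gives a successor map and an integer potential on bit strings, and asks for a string whose successor does not have smaller potential. We use the following results.

- **(F1)** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [4].
- **(F2)** The following problem, Iter, is PLS-complete (see [4], where the order is reversed). Given a Boolean circuit $S_0$ acting on $n$-bit integers, $n\ge2$, and $u^0$ with $S_0(u^0)<u^0$, find $u$ with $S_0(u)<u$ and $S_0(S_0(u))\ge S_0(u)$.
- **(F3)** Given a rational quadratic $f$ and $\varepsilon_0>0$ in binary, it is CLS-hard to find $x\in[0,1]^n$ with $\nabla f(x)^T(x'-x)\ge-\varepsilon_0$ for all $x'\in[0,1]^n$ [5]. The coordinatewise approximate KKT conditions follow from this form by rounding the coordinates that are within $\sqrt{\varepsilon_0}$ of $0$ or $1$.
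- **(F4)** Finding an approximate fixed point of a Lipschitz self-map of a box is in PPAD, if the map can be evaluated to any precision in polynomial time. The tolerance and the Lipschitz constant may be given in binary [2, 16].

Convex programs are solved to any required precision by the ellipsoid method [6].

## 3 Outline of the results

**Theorem 1** *Let $\mathcal A$ be a nonempty set of types.*

*(a) If $\mathcal A=\{(1,1)\}$, then $\mathrm{Stat}(E,\mathcal A)$ is solvable in polynomial time, and every KKT point is a global minimizer.*

*(b) If $\mathcal A$ is any other one-sided set, then $\mathrm{Stat}(E,\mathcal A)$ is CLS-complete.*

*(c) If $\mathcal A$ is two-sided, then $\mathrm{Stat}(E,\mathcal A)$ is PLS-complete.*

*The hardness statements hold for networks that satisfy the MFCQ at every feasible point.*

In case (c), the difficulty is not a matter of high accuracy or of poor local solutions.

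**Theorem 2** *Let $\mathcal A$ be two-sided. From an $n$-bit instance of Iter one can construct in polynomial time an instance of $\mathrm{Stat}(E,\mathcal A)$, with optimal energy $E^*$, such that:*

*(a) the MFCQ holds at every feasible point;*

*(b) every stationary point has energy at most $(1+2^{2-n})E^*$, whereas $E(\mathbf Q^0)\ge2^nE^*$;*

*(c) a solution of Iter can be computed in polynomial time from any rational feasible $\mathbf Q$ with $\chi(\mathbf Q)\le\varepsilon$ or with $E(\mathbf Q)\le E(\mathbf Q^0)/2$.*

*Moreover, for every $n\ge2$ one such network has $O(n)$ users and the following property:*

*(d) if the segments $[\mathbf Q^0,\mathbf Q^1],\dots,[\mathbf Q^{\nu-1},\mathbf Q^\nu]$ are feasible and $E(\mathbf Q^\nu)\le E(\mathbf Q^0)/2$, then $\nu\ge2^n-2$.*

Each step of the framework of [3] stays in a convex subset of the feasible set, so (d) applies to all its realizations.

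**Theorem 3** *$\mathrm{Stat}(U_{\rm rate},\mathcal A)$ is CLS-complete for every one-sided $\mathcal A$, including $\{(1,1)\}$. For every two-sided $\mathcal A$, both $\mathrm{Stat}(U_{\rm rate},\mathcal A)$ and $\mathrm{Stat}(U_{\rm pow},\mathcal A)$ are PLS-complete.*

*Remark 1* Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, Theorem 1(c) excludes any polynomial-time reformulation of (P) as a smooth problem over a polytope, all of whose approximate stationary points yield approximate stationary points of (P). For one-sided networks, a quadratic penalty does remove the rate constraints (Sect. 4.2).

*Remark 2* These are worst-case results. The hard networks have many users and parameters with an exponential range. We make no claim about random channels or a fixed number of users.

The next lemma allows us to build hard networks with as few antennas as possible. To *pad* a network is to add antennas whose channel coefficients are all zero.

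**Lemma 1** *Let $\mathbf Q$ be feasible for a padded network, and let $\bar{\mathbf Q}$ collect the principal blocks of the original antennas. Then $\bar{\mathbf Q}$ is feasible for the original network, $U(\bar{\mathbf Q})\le U(\mathbf Q)$, and $\chi(\bar{\mathbf Q})\le B\chi(\mathbf Q)$. The MFCQ at $\bar{\mathbf Q}$ implies the MFCQ at $\mathbf Q$.*

*Proof* The rates depend only on $\bar{\mathbf Q}$, which gives all claims except the one on $\chi$. Let $\bar{\mathbf Q}+\mathbf D$ attain $\chi(\bar{\mathbf Q})$, and put $\omega_i\triangleq\operatorname{tr}\mathbf Q_i-\operatorname{tr}\bar{\mathbf Q}_i\ge0$. Test $\chi(\mathbf Q)$ with $\bar{\mathbf Q}+t\mathbf D$, extended by zeros. The linearized constraints are at most $-t\chi(\bar{\mathbf Q})$. The directional derivative of the energy is

$$
t\langle\nabla E(\bar{\mathbf Q}),\mathbf D\rangle-\sum_i\frac{\mu_i\omega_i}{W_ir_i}\Big(1+t\,\frac{\langle\nabla r_i,\mathbf D\rangle}{r_i}\Big),
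$$

which is at most $-t\chi(\bar{\mathbf Q})$ for $t=1/B$. For the other two objectives this bound is immediate. □

Three tasks remain.

1. Prove the upper bounds (Propositions 1–3).
2. Prove PLS-hardness with the types $(1,1)$, $(2,1)$ and $(1,2)$ (Sect. 5).
3. Prove CLS-hardness for $E$ with $(1,1)$ and just one of $(2,1)$, $(1,2)$, and for $U_{\rm rate}$ with $(1,1)$ alone (Sect. 6).

By Lemma 1, these give Theorems 1 and 3. Theorem 2 is proved in Sect. 5.3.

## 4 The upper bounds in detail

### 4.1 Feasible descent

**Lemma 2** *There are $\Delta=\varepsilon^2/B$ and a polynomial-time procedure that, given a rational feasible $\mathbf Q$, either correctly reports $\chi(\mathbf Q)\le\varepsilon$ or returns $\mathbf Q^+\in\mathcal K$ with*

$$
U(\mathbf Q^+)\le U(\mathbf Q)-\Delta,\qquad g_i(\mathbf Q^+)\le-\Delta\quad\forall i .
$$

*The point $\mathbf Q^+$ lies on a grid of polynomial bit length that depends only on the network and $\varepsilon$.*

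*Proof* Solving the concave maximization that defines $\chi$ to accuracy $\varepsilon/8$, we either certify $\chi(\mathbf Q)\le\varepsilon$ or find $\mathbf Q'$ of value at least $\varepsilon/2$. In the second case, at $\mathbf Q+t(\mathbf Q'-\mathbf Q)$ both $U-U(\mathbf Q)$ and all $g_i$ are at most $-t\varepsilon/2+Bt^2$. Take $t=\varepsilon/(4B)$. Then move slightly towards the interior point $(P_i\mathbf I/2T_i)_i$ of $\mathcal K$ and round to a sufficiently fine grid. □

**Proposition 1** *$\mathrm{Stat}(U,\mathcal A)$ is in PLS for every $\mathcal A$.*

*Proof* The states are $\mathbf Q^0$ and the feasible grid points. The successor of $\mathbf Q$ is $\mathbf Q^+$, or $\mathbf Q$ itself if the procedure reports $\chi(\mathbf Q)\le\varepsilon$. The potential is an integer within distance one of $3U(\mathbf Q)/\Delta$. Strings that encode no state have a larger potential than all states, and successor $\mathbf Q^0$. Every local optimum is then a solution. □

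**Proposition 2** *Theorem 1(a) holds.*

*Proof* Put $q_i=\ln p_i$. Each $\ln\mathrm{sinr}_i$ is an affine function minus a log-sum-exp, hence concave in $q$. So the feasible set is convex in $q$.

The map $t\mapsto\ln\ln(1+e^t)$ is increasing and concave, because its derivative $y/((1+y)\ln(1+y))$ decreases in $y=e^t$. Thus $\ln r_i$ is concave. Since $\ln(\mu_ie^{q_i}+P_{c,i})$ is convex, each term of $E$ is log-convex on the feasible set. Hence (P) is a convex program in $q$, and its KKT points are global minimizers.

Apply Lemma 2 to $\mathbf Q^0$. Either we are done, or the feasible set contains a known ball of radius $\Delta/B$. The ellipsoid method then yields a rational feasible point with energy less than $E^*+\Delta$. By Lemma 2, this point has $\chi\le\varepsilon$. □

### 4.2 From PLS to CLS when the network is one-sided

One-sided networks satisfy a quantitative MFCQ even at infeasible points. If all $R_i=1$, let $\mathcal K'\triangleq\mathcal K$. Otherwise all $T_i=1$, and feasible powers are at least $p_{\min}\triangleq\min_i\gamma_i\sigma_i^2/\|\mathbf H_{ii}\|^2$. In this case let $\mathcal K'\triangleq\prod_i[p_{\min}/2,P_i]$.

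**Lemma 3** *Let the network be one-sided, and suppose that $g_i(\mathbf Q^s)\le-\Delta<0$ for all $i$ and some $\mathbf Q^s\in\mathcal K$. For every $\mathbf Q\in\mathcal K'$ there is $\mathbf Q'\in\mathcal K'$ such that*

$$
\langle\nabla g_i(\mathbf Q),\mathbf Q'-\mathbf Q\rangle\le-1/B\qquad\text{whenever }g_i(\mathbf Q)\ge-\Delta/2 .
$$

*Here the bit length of $\Delta$ is included in $L$.*

*Proof* If all $R_i=1$, then $\mathrm{sinr}_i$ is a linear function divided by the affine function $N_i$. Its derivative along $\mathbf Q^s-\mathbf Q$ is

$$
\frac{N_i(\mathbf Q^s)}{N_i(\mathbf Q)}\big(\mathrm{sinr}_i(\mathbf Q^s)-\mathrm{sinr}_i(\mathbf Q)\big),
$$

so $\mathbf Q'=\mathbf Q^s$ works.

Now let all $T_i=1$. Choose $\alpha=1/B\le1/2$ so that $\hat p\triangleq(1-\alpha)p^s$ satisfies $g_i(\hat p)\le-3\Delta/4$ for all $i$. Regard the noise as a transmitter $0$ with $p_0=\hat p_0=1$, and put $\varrho_j\triangleq p_j/\hat p_j$ for $j=0,\dots,I$.

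Fix $i$ with $g_i(p)\ge-\Delta/2$. Write $\mathbf h=\mathbf H_{ii}$, $\mathbf M_0=\sigma_i^2\mathbf I$ and $\mathbf M_j=\mathbf H_{ij}\mathbf H_{ij}^H$, so that $\mathbf N_i(p)=\sum_{j\ne i}p_j\mathbf M_j$. Let

$$
\mathbf a\triangleq\mathbf N_i(p)^{-1}\mathbf h,\qquad\phi\triangleq\mathbf h^H\mathbf a,\qquad\pi_j\triangleq p_j\mathbf a^H\mathbf M_j\mathbf a/\phi\quad(j\ne i).
$$

Then $\mathrm{sinr}_i(p)=p_i\phi$, $\sum_{j\neq i}\pi_j=1$ and $\partial\ln\phi/\partial\ln p_j=-\pi_j$.

We first bound $\beta\triangleq\sum_{j:\varrho_j>\varrho_i}\pi_j$ from below. Split $\mathbf N_i(p)=\mathbf A+\mathbf C$, where $\mathbf C$ collects the terms with $\varrho_j>\varrho_i$. With $\mathbf G\triangleq\varrho_i\mathbf N_i(\hat p)$ we have $\mathbf A\preceq\mathbf G$ and $\mathbf C\preceq B\mathbf G$. Put $\mathbf b\triangleq\mathbf G^{-1}\mathbf h$ and $\hat\phi\triangleq\mathbf h^H\mathbf b$, so that $\mathrm{sinr}_i(\hat p)=p_i\hat\phi$. Since $r_i(\hat p)\ge r_i(p)+\Delta/4$, we have $\hat\phi\ge2^{\Delta/4}\phi$. By the Cauchy–Schwarz inequality,

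$$
\hat\phi=\mathbf b^H\mathbf A\mathbf a+\mathbf b^H\mathbf C\mathbf a\le\sqrt{\hat\phi\phi}+\sqrt{B\hat\phi\,\beta\phi}.
$$

Hence $\beta\ge\beta_0\triangleq\min\{1,(2^{\Delta/8}-1)^2/B\}$.

Let $n_j$ be the number of $l\in\{0,\dots,I\}$ with $\varrho_l<\varrho_j$, and set

$$
\psi_j\triangleq(2/\beta_0)^{n_j},\qquad\kappa\triangleq\alpha(\beta_0/2)^I,\qquad p'_j\triangleq p_j\big(1+\kappa(\psi_0-\psi_j)\big).
$$

A power increases only if $p_j<\hat p_j\le(1-\alpha)P_j$, and decreases only if $p_j>\hat p_j\ge p_{\min}$. Its relative change is at most $\alpha$. Thus $p'\in\mathcal K'$. The derivative of $\ln\mathrm{sinr}_i$ along $p'-p$ equals

$$
\kappa\Big(\sum_{j\ne i}\pi_j\psi_j-\psi_i\Big)\ge\kappa\psi_i\Big(\frac{2\beta}{\beta_0}-1\Big)\ge\kappa .
$$

The point $p'$ does not depend on $i$. Since $\kappa\ge1/B$ and $\mathrm{sinr}_i\ge1/B$ on $\mathcal K'$, the claim follows. □

*Remark 3* Proposition 8(i) of [3] states without proof that the MFCQ holds at all feasible points of (P). Some hypothesis is needed: it fails for one single-antenna user whose required rate equals its capacity. Lemma 3 gives the MFCQ for one-sided networks with a strictly feasible point.

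**Proposition 3** *If $\mathcal A$ is one-sided, then $\mathrm{Stat}(U,\mathcal A)$ is in CLS.*

*Proof* By (F1) and Proposition 1, it suffices to prove membership in PPAD. Apply Lemma 2 to $\mathbf Q^0$; unless we are done, Lemma 3 applies. Fix $B$ as in that lemma, large enough that $|\langle\nabla U(\mathbf Q),\mathbf Q'-\mathbf Q\rangle|\le B$ on $\mathcal K\times\mathcal K$. Put

$$
\Lambda\triangleq B(B+1),\qquad\kappa\triangleq\min\Big\{\frac\Delta2,\frac{\varepsilon}{4\Lambda}\Big\},\qquad\Phi\triangleq U+\frac\Lambda\kappa\sum_i(g_i+\kappa)_+^2 .
$$

Let $\Pi$ be the projection onto $\mathcal K'$. Apply (F4) to $\mathbf Y\mapsto\Pi(\Pi\mathbf Y-\nabla\Phi(\Pi\mathbf Y))$ on a box containing $\mathcal K'$. If $\mathbf Y$ is a sufficiently accurate approximate fixed point, then $\mathbf Q=\Pi\mathbf Y$ satisfies

$$
\Big\langle\nabla U(\mathbf Q)+\sum_i\lambda_i\nabla g_i(\mathbf Q),\ \mathbf Q'-\mathbf Q\Big\rangle\ge-\frac\varepsilon8\qquad\forall\,\mathbf Q'\in\mathcal K',\tag{2}
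$$

where $\lambda_i\triangleq(2\Lambda/\kappa)(g_i(\mathbf Q)+\kappa)_+$.

If $\lambda_i>0$, then $g_i(\mathbf Q)>-\kappa\ge-\Delta/2$. Inserting the point of Lemma 3 in (2) therefore gives $\sum_i\lambda_i\le\Lambda$. Consequently $g_i(\mathbf Q)\le-\kappa/2$ for all $i$.

Since $\mathbf Q$ is feasible, $(\mathbf Q+\mathbf Q')/2\in\mathcal K'$ for every $\mathbf Q'\in\mathcal K$. So (2) yields

$$
\langle\nabla U(\mathbf Q),\mathbf Q'-\mathbf Q\rangle+\sum_i\lambda_ig_i^{\rm lin}(\mathbf Q';\mathbf Q)\ge-\frac\varepsilon4-\kappa\Lambda\ge-\frac\varepsilon2\qquad\forall\,\mathbf Q'\in\mathcal K .
$$

By (1), $\chi(\mathbf Q)\le\varepsilon/2$. As $\chi$ and the $g_i$ are Lipschitz, a close rational approximation of $\mathbf Q$ in $\mathcal K$ is a solution. □

## 5 Hard two-sided networks

We build a network whose feasible set resembles a thin forest, with one edge for each step of the local search. The energy decreases along every edge towards a root.

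### 5.1 Linear inequalities and conflicts

Given an instance of Iter, define a map $S$ on $(3n+1)$-bit integers. For $u<2^n$, let

$$
\begin{aligned}
&S(2^{3n}+u)=2^{3n}+S_0(u)&&\text{if }S_0(u)<u\text{ and }u\text{ is not a solution},\\
&S(2^{3n}+u)=u,\quad S(u)=0&&\text{if }u\text{ is a solution}.
\end{aligned}
$$

All other integers are fixed by $S$. Call an integer $u$ *active* if $S(u)<u$, and *terminal* if it is active and $S(u)$ is not. The terminal integers are exactly the solutions of Iter. All other active integers lie in $[2^{3n},2^{3n}+2^n)$.

Compute $S$ by a NAND circuit with $M$ wires, whose input wires $\mathrm{in}_l$ and output wires $\mathrm{out}_l$ $(l=0,\dots,3n)$ are all distinct. We use four *registers* $k\in\mathbb Z_4$. Register $k$ has a weight $\tau^k$ and two *rails* $x^k_{a,0},x^k_{a,1}$ for each wire $a$. These variables and one more, $x_z$, form a vector $x=(x_v)$. Put

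$$
\mathrm{In}^k\triangleq\sum_l2^lx^k_{\mathrm{in}_l,1},\qquad\mathrm{Out}^k\triangleq\sum_l2^lx^k_{\mathrm{out}_l,1},\qquad c(x)\triangleq\sum_k\mathrm{In}^k,\qquad Z\triangleq2^{3n+2}.
$$

For all registers $k$, wires $a$ and gates $d=\mathrm{NAND}(a,b)$, impose

$$
\begin{gathered}
x^k_{a,0}+x^k_{a,1}=\tau^k,\qquad x^k_{a,0}\le x^k_{d,1},\qquad x^k_{b,0}\le x^k_{d,1},\qquad x^k_{d,1}\le x^k_{a,0}+x^k_{b,0},\\
\mathrm{Out}^k+\tau^k\le\mathrm{In}^k,\qquad\sum_k\tau^k=1,\qquad c(x)+2^{2n}\le Zx_z .
\end{gathered}\tag{3}
$$

Each equation counts as two inequalities. The following pairs of variables are called *conflicts*:

$$
\{\tau^k,\tau^{k+2}\},\qquad\{x^k_{\mathrm{in}_l,0},x^k_{\mathrm{in}_l,1}\},\qquad\{x^k_{\mathrm{out}_l,s},x^{k+1}_{\mathrm{in}_l,1-s}\}\quad(s=0,1).
$$

Let $e^k(u)$ be the $0/1$ vector in register $k$ with $\tau^k=1$, and with $x^k_{a,s}=1$ exactly when wire $a$ has value $s$ on input $u$. Let $u$ be active and $t\in[0,1)$, with $t=0$ if $u$ is terminal. We define $\xi(k,u,t)$ to have register contents

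$$
(1-t)\,e^k(u)+t\,e^{k+1}(S(u))
$$

and $z$-coordinate $(c+2^{2n})/Z$, where $c=(1-t)u+tS(u)$. This point satisfies (3), has coordinates in $[0,1]$, and vanishes on at least one member of each conflict.

Let $\delta\triangleq4^{-jM}$, where $j$ is a sufficiently large absolute constant. We write $O_*(\delta^a)$ for a quantity bounded in absolute value by $2^{O(M)}\delta^a$, with a constant independent of $j$. A pair of vectors $(x,w)$ is *admissible* if

- **(A1)** $x$ violates each inequality of (3) by at most $\delta$;
- **(A2)** $x_v^2\le(1+\delta)w_v$ and $w_v\le x_v+\delta$ for every $v$;
- **(A3)** $w_vw_{v'}\le\delta^2$ for every conflict $\{v,v'\}$.

**Lemma 4** *From an admissible pair one can compute in polynomial time a register $k$ and an active integer $u$, called the label. There is a point $x'=\xi(k,u,t)$ such that:*

*(i) $w_v\ge10^{-3}$ on the support of $e^k(u)$;*

*(ii) $(x'_v)^2w_{v'}+w_v(x'_{v'})^2-w_vw_{v'}\le0.7\,\delta^2$ for every conflict $\{v,v'\}$;*

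*(iii) $w_z\ge(x'_z)^2-O_*(\delta)$, and $w_z\ge(x'_z)^2+\delta$ if $u$ is not terminal.*

*Proof* By (A2) and (A3), $-\delta\le x_v\le2$ for all $v$, and $|x_vx_{v'}|\le2\delta$ for all conflicts.

*Step 1: the register.* Let $k_0$ have the largest weight, so that $\tau^{k_0}\ge1/5$. Take $k=k_0$ if $\tau^{k_0-1}\le\tau^{k_0}/4$, and $k=k_0-1$ otherwise. In the second case $\tau^{k-1}$ conflicts with $\tau^{k_0}$, so it is $O(\delta)$. Write $\tau^-,\tau,\tau^+$ for the weights of registers $k-1,k,k+1$. In both cases,

$$
\tau\ge\tfrac1{20},\qquad\tau^-\le\tfrac14\tau,\qquad\tau^{k+2}=O(\delta),\qquad\tau^-+\tau+\tau^+=1+O(\delta).\tag{4}
$$

All variables of register $k+2$ are $O(\delta)$.

*Step 2: the label.* For each input wire of register $k$, one rail is at least $1/50$, and so the other is $O(\delta)$. The large rails define $u$.

Suppose that, in some register, the rails entering a gate are within $\epsilon$ of the weight times their Boolean values. By (A1) and $x\ge-\delta$, the same holds for the rails leaving the gate, with error $2\epsilon+3\delta$. By induction, register $k$ equals $\tau e^k(u)+O_*(\delta)$. This gives (i). The inequality $\mathrm{Out}^k+\tau\le\mathrm{In}^k+\delta$ gives $\tau(S(u)+1-u)\le O_*(\delta)$, so $u$ is active.

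The large output rails of register $k$ force the conflicting input rails of register $k+1$ to be $O(\delta)$. The same induction shows that register $k+1$ equals $\tau^+e^{k+1}(S(u))+O_*(\delta)$. If $u$ is terminal, then $\mathrm{Out}^{k+1}+\tau^+\le\mathrm{In}^{k+1}+\delta$ gives $\tau^+=O_*(\delta)$.

Similarly, the large input rails of register $k$ force $\mathrm{Out}^{k-1}=\tau^-u+O_*(\delta)$. Hence $\mathrm{In}^{k-1}\ge\tau^-(u+1)-O_*(\delta)$, even if register $k-1$ is far from Boolean. Summing over the registers and using (4),

$$
c(x)\ge(1-\tau^+)u+\tau^+S(u)+\tau^--O_*(\delta).\tag{5}
$$

*Step 3: proof of (iii).* Put $\theta\triangleq\delta^{3/4}$ and

$$
t\triangleq\begin{cases}0&\text{if }u\text{ is terminal},\\ \max\{\tau^+,0\}&\text{if }u\text{ is not terminal and }\tau^-\ge\theta,\\ \max\{\tau^+,0\}+\theta&\text{otherwise.}\end{cases}
$$

By (4), $t<1$. By (5), $c(x)\ge c(x')-O_*(\delta)$. If $u$ is not terminal, then $u-S(u)\ge1$ gives $c(x)\ge c(x')+\theta-O_*(\delta)$. We also have

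$$
Z(x_z-x'_z)\ge c(x)-c(x')-\delta,\qquad x'_z\ge2^{2n}/Z,\qquad w_z\ge x_z^2-4\delta .
$$

Together these give (iii), since $\theta$ dominates every $O_*(\delta)$ term when $j$ is large.

*Step 4: proof of (ii).* We may assume $x'_{v'}=0$. The expression in (ii) is then $w_{v'}((x'_v)^2-w_v)$. There is nothing to prove if $x'_v=0$, so let $x'_v>0$.

If $v$ is in register $k$, then (4) gives $x'_v=1-t\le\frac54\tau+O_*(\delta)\le1.3\,x_v$. Thus $(x'_v)^2\le1.7\,w_v$, and (A3) gives the bound.

If $v$ is in register $k+1$, put $\epsilon\triangleq(x'_v-|x_v|)_+\le2\theta$. Since $(x'_v)^2\le\frac32x_v^2+3\epsilon^2$, the expression is at most $0.6\,\delta^2+3\epsilon^2w_{v'}$. There are two cases.

- If $v'$ is in register $k$, $k+1$ or $k+2$, then $x_{v'}=O_*(\delta)$ by Steps 1 and 2. By (A2), $\epsilon^2w_{v'}=O_*(\delta^{5/2})$.
- Otherwise $x_v=\tau^+$ and $x_{v'}=\tau^-$. Then $\epsilon=0$ if $\tau^-\ge\theta$, while $\epsilon^2w_{v'}\le8\theta^3=8\delta^{9/4}$ if $\tau^-<\theta$.

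In both cases $3\epsilon^2w_{v'}\le0.1\,\delta^2$. □

### 5.2 The network

There are two kinds of users. A *source* receives no interference. A *listener* has one transmit antenna, has power budget $1$, and causes no interference. In this section $\sigma_i^2=\mu_i=P_{c,i}=1$ for all users, and $\rho\triangleq\delta^2$.

For each variable $v$ we create a source of type $(2,1)$, with direct channel $(1,0)$, target $1$ and budget $1+2\rho^2$. We read its covariance through the linear functions

$$
a_v\triangleq(\mathbf Q_v)_{11},\qquad x_v\triangleq\operatorname{Re}(\mathbf Q_v)_{21}/\rho,\qquad w_v\triangleq(\mathbf Q_v)_{22}/\rho^2 .
$$

Its rate constraint is $a_v\ge1$.

The listeners of type $(1,1)$ have direct channel $1$. Thus $\mathrm{sinr}=p\varphi$ with $\varphi=1/N$, where $N$ is noise plus interference. Their targets are $1/\bar N$. There are three kinds.

1. There is one for each inequality $\alpha^Tx\le\beta$ of (3). Every nonzero $\alpha_v$ has the form $\pm2^l$, and the listener hears source $v$ through $(1+\mathrm i)^l(1,\pm1)$. Then
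$$
N=1+\sum_v|\alpha_v|\operatorname{tr}\mathbf Q_v+2\rho\,\alpha^Tx,\qquad\bar N\triangleq1+\sum_v|\alpha_v|+2\rho(\beta+\delta).
$$
2. There is one for each $v$, which hears source $v$ through $(1/2,-1/\rho)$. Then $N=1+a_v/4-x_v+w_v$, and $\bar N\triangleq5/4+\delta$.
3. A listener $o$ hears source $z$ through $(0,Z/\rho)$. Then $N_o=1+Z^2w_z$, and $\bar N\triangleq2+2Z^2$.

For each conflict $\{v,v'\}$ we create a listener of type $(1,2)$, with direct channel $(1,1)^T$ and target $1$. Its first antenna hears only $v$ and its second only $v'$, both through $(0,1/(\rho\sqrt\delta))$. Then $\mathrm{sinr}=p\varphi$ with

$$
\varphi=\frac{\delta}{\delta+w_v}+\frac{\delta}{\delta+w_{v'}}=1+\frac{\delta^2-w_vw_{v'}}{(\delta+w_v)(\delta+w_{v'})}.\tag{6}
$$

We set $W_o=1$. All other users share a large bandwidth $W$, chosen below. The network has $O(M)$ users.

*Every feasible $\mathbf Q$ gives an admissible pair.* Indeed, $p\le1$ forces each $\varphi$ to be at least the target. Since $\operatorname{tr}\mathbf Q_v\ge a_v\ge1$, the first kind of listener gives (A1) and the second gives $w_v\le x_v+\delta$. Positive semidefiniteness gives $x_v^2\le a_vw_v\le(1+\delta)w_v$, and (6) gives (A3).

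Conversely, for $x'=\xi(k,u,t)$ let $\mathbf Q[x']$ be the point of $\mathcal K$ with all listeners at power $1$ and

$$
\mathbf Q_v=\begin{pmatrix}1+\rho^2&\rho x'_v\\ \rho x'_v&\rho^2(x'_v)^2\end{pmatrix}.
$$

At this point $w_vw_{v'}=0$ for all conflicts. Moreover $N\le\bar N-\rho\delta$ for all single-antenna listeners, because $2\rho\sum_v|\alpha_v|\le\delta$. So $\mathbf Q[x']$ is strictly feasible. We take $\mathbf Q^0\triangleq\mathbf Q[\xi(0,2^{3n}+u^0,0)]$.

**Lemma 5** *For a suitable $W$ of polynomial bit length the following holds. Let $\mathbf Q$ be feasible and let $x'$ be given by Lemma 4. There is $\mathbf Q'\in\mathcal K$ with $g_i^{\rm lin}(\mathbf Q';\mathbf Q)\le-1/B$ for all $i$. If $w_z\ge(x'_z)^2+\delta$, then also $\langle\nabla E(\mathbf Q),\mathbf Q'-\mathbf Q\rangle\le-1/B$.*

*Proof* Until the last step, $B$ does not depend on $W$. Let $\mathbf D$ be the source part of $\mathbf Q[x']-\mathbf Q$. Define $\mathbf Q'$ by adding $s\mathbf D$ to the sources, for a small $s>0$, and setting all listener powers to $1$.

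For a source, $\mathrm{sinr}^{\rm lin}=(1-s)a_v+s(1+\rho^2)\ge1+s\rho^2$.

For a listener with target $\gamma$ we have $\varphi-\gamma=mh$, where $h=\bar N-N$ or $h=\delta^2-w_vw_{v'}$. The factor $m$ satisfies $m\ge1/B$ and $\|\nabla m\|\le B$. At $\mathbf Q$ we have $h\ge0$ and $h+\langle\nabla h,\mathbf D\rangle\ge\rho\delta$. The latter holds because $N$ is affine or, for a conflict, by Lemma 4(ii). Therefore

$$
\varphi^{\rm lin}-\gamma=h\big((1-s)m+s\langle\nabla m,\mathbf D\rangle\big)+sm\big(h+\langle\nabla h,\mathbf D\rangle\big)\ge sm\rho\delta
$$

for a suitable $s=1/B$. Since $\varphi\ge\gamma$ and $p\ge\gamma/\varphi\ge1/B$,

$$
\mathrm{sinr}^{\rm lin}=(1-p)\varphi+p\,\varphi^{\rm lin}\ge\gamma+1/B .
$$

By concavity of the logarithm, $r_i^{\rm lin}\ge\log_2(1+\mathrm{sinr}_i^{\rm lin})$. This proves the first claim.

The energy of user $o$ is $E_o=(1+p_o)/\log_2(1+p_o/N_o)$. Its derivative in $N_o$ is at least $1/B$. Its derivative in $p_o$ has the sign of

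$$
\ln\Big(1+\frac{p_o}{N_o}\Big)-\frac{1+p_o}{N_o+p_o}<\frac{p_o^2-N_o}{N_o(N_o+p_o)}\le0 .
$$

If $w_z\ge(x'_z)^2+\delta$, then passing to $\mathbf Q'$ decreases $N_o$ by at least $sZ^2\delta$ and does not decrease $p_o$. So the directional derivative of $E_o$ is at most $-1/B$. Choose $W$ so large that, on the feasible set, the other users cancel at most half of this bound and have total energy at most $1$. □

### 5.3 Proofs of the hardness results

*Proof of Theorem 2* We first treat the network without padding. Lemma 5 gives (a). Choose $\varepsilon$ smaller than the number $1/B$ of that lemma. Then $\chi(\mathbf Q)\le\varepsilon$ implies

$$
w_z<(x'_z)^2+\delta,\tag{7}
$$

so the label is terminal by Lemma 4(iii). This proves the first half of (c).

Next we estimate the energy. We always have $E_o\ge2\ln2\cdot N_o$, and $E_o\le2\ln2\cdot(N_o+1)$ if $p_o=1$. Put $\mathcal E\triangleq E/(2\ln2)$. By Lemma 4(iii), every feasible $\mathbf Q$ satisfies

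$$
\mathcal E(\mathbf Q)\ge\big(c(x')+2^{2n}\big)^2-1\ge2^{4n}-1 .\tag{8}
$$

A stationary point is a KKT point by (a). It has $p_o=1$, since raising $p_o$ lowers $E$ and harms no constraint. It also satisfies (7) with $c(x')<2^n$. Hence

$$
\mathcal E(\mathbf Q)\le(2^{2n}+2^n)^2+4
$$

at every stationary point, and in particular at a global minimizer. Direct substitution gives

$$
2^{6n}\le\mathcal E(\mathbf Q^0)\le(2^{3n}+2^{2n}+2^n)^2+4 .
$$

These estimates imply (b).

Let $\mathbf Q$ have label $u$. If neither $u$ nor $S(u)$ is terminal, then $c(x')\ge2^{3n}$, and (8) gives $E(\mathbf Q)>E(\mathbf Q^0)/2$. This proves the second half of (c).

For (d), take two feasible points with a feasible midpoint. Let $(k,u)$ and $(\tilde k,\tilde u)$ be their registers and labels. No conflict joins the supports of $e^k(u)$ and $e^{\tilde k}(\tilde u)$. Otherwise, by Lemma 4(i), both of its $w$-values would be at least $10^{-3}/2$ at the midpoint, contradicting (A3). Inspecting the conflicts leaves three possibilities:

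- $\tilde k=k$ and $\tilde u=u$;
- $\tilde k=k+1$ and $\tilde u=S(u)$;
- $\tilde k=k-1$ and $u=S(\tilde u)$.

Now let $S_0(u)=\max\{u-1,0\}$ and $u^0=2^n-1$, so that $M=O(n)$. The active integers form a single path. To halve the energy, the label must travel from $2^{3n}+2^n-1$ at least as far as $2^{3n}+1$. This takes at least $2^n-2$ segments.

Finally, pad the network to types in $\mathcal A$. The optimal value is unchanged, and (a), (c) and (d) persist by Lemma 1 after $\varepsilon$ is divided by $B$. A KKT point spends no power on the added antennas, so (b) persists too. □

*The other objectives.* Keep the constraints, let $W_o=1$, and now give all other users a very small weight. Suppose that $w_z\ge(x'_z)^2+\delta$. The relative decrease $\zeta$ of $N_o$ in the proof of Lemma 5 lies in $[1/B,1]$. Hence the same $\mathbf Q'$ decreases the linearization of $U_{\rm rate}$ by at least $1/B$.

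For $U_{\rm pow}$, use $p'_o=(1-\zeta/2)p_o$ instead of $p'_o=1$. Then $\mathrm{sinr}_o^{\rm lin}=(1+\zeta/2)\,\mathrm{sinr}_o$, while the objective decreases by at least $1/B$.

In both cases a sufficiently small $\chi$ forces a terminal label. This proves the PLS-hardness in Theorem 3.

## 6 Hard one-sided networks

We reduce from (F3), using the following consequence of stationarity.

**Lemma 6** *Under the assumptions of Lemma 3, all feasible $\mathbf Q,\mathbf Q'$ satisfy*

$$
U(\mathbf Q')\ge U(\mathbf Q)-B\big(\chi(\mathbf Q)+\|\mathbf Q'-\mathbf Q\|^2\big).
$$

*Proof* Shortening the step in Lemma 3 gives a point of $\mathcal K$ at which all linearized constraints are at most $-\vartheta$, with $\vartheta=1/B$. If $\chi(\mathbf Q)>\vartheta/2$, the claim holds because $U$ is bounded. Otherwise, inserting this point in (1) with $\varepsilon=\chi(\mathbf Q)$ gives $\lambda_0\ge1/B$. For feasible $\mathbf Q'$ we have $g_i^{\rm lin}(\mathbf Q';\mathbf Q)\le B\|\mathbf Q'-\mathbf Q\|^2$. The claim now follows from (1) and the Lipschitz continuity of $\nabla U$. □

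### 6.1 Sum energy

**Proposition 4** *$\mathrm{Stat}(E,\mathcal A)$ is CLS-hard for $\mathcal A=\{(1,1),(1,2)\}$ (the receive case) and for $\mathcal A=\{(1,1),(2,1)\}$ (the transmit case).*

*Proof* After rescaling (F3), assume that the box is $[-1,1]^n$, that $n\ge2$, and that the coefficients of $f$ lie in $[-1,1]$. Let $\Gamma$ be a large perfect square, which will be an absolute constant. Let $\eta\le1/2$ be a small positive rational.

*Step 1: sources.* There are $n$ sources, with noise $1$. Source $i$ represents $y_i=\eta x_i\in[-\eta,\eta]$.

In the receive case it has one antenna, direct gain $\Gamma$, target $\Gamma(1-\eta)$, budget $1+\eta$, $\mu_i=1$ and $P_{c,i}=\Gamma$. Its power is $p_i=1+y_i$.

In the transmit case it has direct channel $(1,0)$, target $1$, budget $1+\eta^2$, $\mu_i=P_{c,i}=1$ and $W_i=1/\eta$. The value $y_i$ is represented by $\mathbf Q_i=(1,y_i)^T(1,y_i)$. Through the channels $(1,\pm1)$ the source causes interference $p_i^\pm$, which equals $(1\pm y_i)^2$ for this covariance.

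*Step 2: listeners.* Each listener has $\mu=1$, $P_c=\Gamma$, target $\Gamma/10$ and $\mathrm{sinr}=\Gamma p\varphi$. For every pair of sources, say $1$ and $2$, we create one listener for each function $\varphi$ below, and likewise with the two indices exchanged.

In the receive case, with $\nu\triangleq1/\Gamma$, the functions are

$$
\frac1{\nu+p_1},\quad\frac1{1+p_1},\quad\frac1{\nu+p_1}+1,\quad\frac1{\nu+p_1+p_2},\quad\frac1{\nu+p_1}+\frac1{\nu+p_2}.\tag{9}
$$

The third and the fifth use two receive antennas, noise $\nu$, and the direct channels $(\sqrt\Gamma,1)^T$ and $(\sqrt\Gamma,\sqrt\Gamma)^T$. In the transmit case the functions are

$$
\frac1{1/4+p_1^\pm},\qquad\frac1{4+p_1^\pm},\qquad\frac1{1+p_1^++p_2^\pm}.\tag{10}
$$

Whenever the sources satisfy their constraints, $\varphi\in[1/8,4]$. So the listeners are strictly feasible at full power. A strictly feasible start $\mathbf Q^0$ is obtained with $p_i=1$, respectively $\mathbf Q_i=\operatorname{diag}(1+\eta^2,0)$. Thus Lemmas 3 and 6 apply, and the MFCQ holds at all feasible points. Let $\mathbf Q[x]$ be the feasible point whose sources represent $\eta x$ and whose listeners have power $1$.

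*Step 3: bandwidths.* At $\mathbf Q[x]$, the energy of a listener is a positive multiple of $e=1/\ln(1+\Gamma\varphi)$. In the receive case, the energy of source $1$ is a positive multiple of $e=(1+p_1/\Gamma)/\ln(1+\Gamma\varphi)$ with $\varphi=p_1$. We add this function and its counterpart for source $2$ to the family. The multiples, which we call weights, are set through the bandwidths.

The *jet* of a function of $(y_1,y_2)$ is its second-order Taylor polynomial at $0$ without the constant term. We claim that, for large $\Gamma$, the jets of the functions $e$ positively span the five-dimensional space of jets.

As $\Gamma\to\infty$, the function $(\ln\Gamma)^2e-\ln\Gamma$ converges in $C^2$ near $0$ to $-\ln\varphi$, taken with $\nu=0$. Positive spanning is stable under small perturbations and invariant under changes of coordinates. So it suffices to check it for the limits.

In the receive case use $q_i=\ln p_i$. The source gives $-q_1$, and (9) gives

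$$
q_1,\qquad\frac{q_1}2\pm\frac{q_1^2}8,\qquad\frac{q_1+q_2}2\pm\frac{(q_1-q_2)^2}8 .
$$

With the exchanged functions, the cone contains $\pm q_i$, $\pm q_i^2$ and $\pm(q_1-q_2)^2$.

In the transmit case the first two expressions of (10) give

$$
\pm\frac{2y_1}{1+b}+\frac{b-1}{(1+b)^2}\,y_1^2,\qquad b\in\{1/4,4\}.
$$

The cone therefore contains $\pm y_i^2$, and then $\pm y_i$. The last expression contributes the mixed terms $\mp\frac49y_1y_2$. This proves the claim.

Fix such a $\Gamma$, large enough that $(p+\Gamma)/\ln(1+\Gamma p\varphi)$ has negative derivative in $p$ for $p\in(0,1]$ and $\varphi\in[1/8,4]$. Each signed monomial, and also zero, is a combination of the jets with strictly positive constant coefficients. We may take all but five coefficients rational and solve a fixed linear system for the rest. They are then computable to any precision in polynomial time.

Distribute the monomials of $\eta^2f(y/\eta)$ among the pairs of sources. For each pair, choose weights between $2$ and an absolute constant whose combination of jets equals its share. In the receive case, a source gets the sum of its weights over all pairs. Choose rational bandwidths that realize the weights to within $\eta^2$. By Taylor's theorem, $F(x)\triangleq\eta^{-2}E(\mathbf Q[x])$ satisfies

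$$
\|\nabla F(x)-\nabla f(x)\|_\infty=O(n^2\eta)\qquad\text{on }[-1,1]^n.\tag{11}
$$

In the transmit case, the energy of the sources is absorbed by this error.

*Step 4: decoding.* Let $\mathbf Q$ be feasible with $\chi(\mathbf Q)\le\varepsilon$. Put $y_i=p_i-1$ in the receive case, and $y_i=\operatorname{Re}(\mathbf Q_i)_{21}/(\mathbf Q_i)_{11}$ in the transmit case. Then $x\triangleq y/\eta$ lies in the box. Let $\bar{\mathbf Q}\triangleq\mathbf Q[x]$ and

$$
D\triangleq\sum_{\text{listeners}}(1-p)+\sum_{\text{sources}}\big(\operatorname{tr}\mathbf Q_i-\operatorname{tr}\bar{\mathbf Q}_i\big).
$$

In the receive case the second sum vanishes. In the transmit case write $(\mathbf Q_i)_{11}=a\ge1$ and $(\mathbf Q_i)_{21}=a(y_i+\mathrm i\tilde y_i)$. Then $(\mathbf Q_i)_{22}\ge a(y_i^2+\tilde y_i^2)$, which gives

$$
p_i^\pm\ge(1\pm y_i)^2,\qquad\operatorname{tr}\mathbf Q_i-\operatorname{tr}\bar{\mathbf Q}_i\ge a-1+\tilde y_i^2 .
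$$

In both cases it follows that $\|\bar{\mathbf Q}-\mathbf Q\|^2=O(D)$.

Along the segment from $\mathbf Q$ to $\bar{\mathbf Q}$, no listener power decreases and no interference increases. So the segment is feasible. In the transmit case $p_i^++p_i^-=2\operatorname{tr}\mathbf Q_i$, and each of these two terms is heard by a listener of weight at least $1$, while the sources have weight $O(\eta)$. Hence, for small $\eta$ and an absolute constant $c_0>0$,

$$
E\big(\mathbf Q+t(\bar{\mathbf Q}-\mathbf Q)\big)\le E(\mathbf Q)-c_0tD\qquad(0\le t\le1).
$$

Lemma 6 with a suitable $t=1/B$ now gives $D\le B\varepsilon$.

Next apply Lemma 6 to $\mathbf Q'=\mathbf Q[x+t(x'-x)]$, where $x'$ is any point of the box. Since $E(\bar{\mathbf Q})\le E(\mathbf Q)$,

$$
F\big(x+t(x'-x)\big)\ge F(x)-B(\varepsilon+t^2).
$$

Taking $t=\sqrt\varepsilon$ and using (11), we obtain $\nabla f(x)^T(x'-x)\ge-B\sqrt\varepsilon-O(n^3\eta)$. Choose first $\eta$ and then $\varepsilon$, both of polynomial bit length, so that the right-hand side is at least $-\varepsilon_0$. □

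### 6.2 Sum rate

**Proposition 5** *$\mathrm{Stat}(U_{\rm rate},\{(1,1)\})$ is CLS-hard.*

*Proof* Write the quadratic of (F3), up to a constant, as

$$
f(x)=x^TAx-\tfrac34K\Big(\sum_ix_i\Big)^2+b^Tx,
$$

with $K>0$ so large that all entries of $A$ are positive. All noise levels and budgets are $1$.

User $i\le n$ has power $x_i$, direct gain $2\eta A_{ii}$ and weight $(1-\eta b_i)/(2A_{ii})$. It hears each other user $j\le n$ with gain $\eta A_{ij}$. There is also one listener, with direct gain $1$ and weight $2/K$, which hears these $n$ users with gain $\eta K$.

Measure rates in nats, which only rescales the objective. The contributions of user $i$ and of the listener at full power are, up to an additive constant,

$$
-\eta x_i+\eta^2\big(x_i(Ax)_i+b_ix_i\big)+O(\eta^3),\qquad\eta\sum_ix_i-\tfrac34K\eta^2\Big(\sum_ix_i\Big)^2+O(\eta^3).
$$

These expansions hold in $C^1$, with constants at most exponential in a polynomial of the size of $f$. They remain valid when the gains are rounded to squares of rationals with error $\eta^3$. Summing them, the objective divided by $\eta^2$ has gradient $\nabla f+O(\eta)$.

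Choose positive targets so small that $[\eta,1]^n\times\{1\}$ is strictly feasible, and start from the all-ones vector. The feasible set is a polytope.

Let a feasible point $(x,p)$ have $\chi\le\varepsilon$. Raising the listener's power is feasible and lowers the objective at rate at least $1/B$, so Lemma 6 gives $1-p\le B\varepsilon$. As at the end of the previous proof, it follows that

$$
\nabla f(x)^T(x'-x)\ge-B\sqrt\varepsilon-O(\eta)
$$

for all $x'\in[\eta,1]^n$, and hence for all $x'\in[0,1]^n$. It remains to choose $\eta$ and then $\varepsilon$ small enough. □

## References

1. Daskalakis, C., Papadimitriou, C.H.: Continuous local search. In: Proceedings of SODA 2011, pp. 790–804 (2011)
2. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* **39**(6), 2531–2597 (2010)
3. Facchinei, F., Lampariello, L., Scutari, G.: Feasible methods for nonconvex nonsmooth problems with applications in green communications. *Math. Program.* **164**, 55–90 (2017)
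4. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* **70**(1) (2023). arXiv:2011.01929
5. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proceedings of STOC 2024. arXiv:2311.13738
6. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin (1988)
7. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)
8. Hong, M., Luo, Z.-Q.: Signal processing and optimal resource allocation for the interference channel. arXiv:1206.5144 (2012)
9. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? *J. Comput. Syst. Sci.* **37**(1), 79–100 (1988)
10. Kontogiannis, A., Panageas, I., Pollatos, V.: The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285 (2026)
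11. Liu, Q., Ma, S., Tao, Y., Yang, M., Zheng, W.: Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589 (2026)
12. Liu, Y.-F.: Dynamic spectrum management: a complete complexity characterization. arXiv:1510.05860 (2015)
13. Liu, Y.-F., Dai, Y.-H., Luo, Z.-Q.: Coordinated beamforming for MISO interference channel: complexity analysis and efficient algorithms. *IEEE Trans. Signal Process.* **59**(3), 1142–1157 (2011)
14. Liu, Y.-F., Hong, M., Dai, Y.-H.: Max-min fairness linear transceiver design problem for a multi-user SIMO interference channel is polynomial time solvable. *IEEE Signal Process. Lett.* **20**(1), 27–30 (2013)
15. Luo, Z.-Q., Zhang, S.: Dynamic spectrum management: complexity and duality. *IEEE J. Sel. Top. Signal Process.* **2**(1), 57–73 (2008)
16. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.* **48**(3), 498–532 (1994)
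17. Polak, E.: *Optimization: Algorithms and Consistent Approximations*. Springer, New York (1997)
18. Razaviyayn, M., Hong, M., Luo, Z.-Q.: Linear transceiver design for a MIMO interfering broadcast channel achieving max-min fairness. arXiv:1208.6357 (2012)
19. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* **11**(4), 918–936 (2001)
20. Shi, Q., Razaviyayn, M., Luo, Z.-Q., He, C.: An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel. *IEEE Trans. Signal Process.* **59**(9), 4331–4340 (2011)
21. Yang, Y., Pesavento, M., Chatzinotas, S., Ottersten, B.: Energy efficiency optimization in MIMO interference channels: a successive pseudoconvex approximation approach. arXiv:1802.06750 (2018)
22. Zappone, A., Jorswieck, E.A.: Energy efficiency in wireless networks via fractional programming theory. *Found. Trends Commun. Inf. Theory* **11**(3–4), 185–396 (2015)
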